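# On the Distance to a Second-Order Feasibility Cone: The Complexity of an Exact Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many operations are needed to decide exactly whether a point lies within a given distance of a regular second-order feasibility cone $\mathcal F=\{y\in\mathbb R^n:\|My\|\le g^Ty\}$. The real inputs are the eigenvalues of $M^TM-gg^T$, the coordinates of the point in the eigenbasis, and the threshold. With these data, membership in $\mathcal F$ is tested in $O(n)$ operations. We prove that the exact distance test has complexity $\Theta(n\ln n)$ for algebraic computation trees in which linear operations are free. The lower bound allows randomization and the extraction of $r$th roots at cost $\log_2 r$. It holds on every neighborhood of every instance in which the distance equals the threshold and the point lies outside $\mathcal F$ and its polar. In the same model we obtain an $\Omega(n\ln n)$ bound for the diagonal trust region problem, and an $\Omega(n^2)$ bound for a second-order cone system with $O(n)$ data, namely a weighted Fermat–Weber problem. The proof combines Strassen's degree bound with the insolvability of the symmetric group.

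## 1 Introduction and Main Results

Throughout, $\|\cdot\|$ is the Euclidean norm, $\operatorname{dist}(s,\mathcal K)$ is the distance from a point $s$ to a convex cone $\mathcal K$, and $\mathcal K^*$ is the dual cone. A cone is *regular* if it is closed, pointed and full-dimensional. The symmetric and alternating groups on $k$ letters are $S_k$ and $A_k$.

Consider the second-order feasibility cone $\mathcal F=\{y\in\mathbb R^n:\|My\|\le g^Ty\}$, where $\operatorname{rank}(M)\ge2$ and $g\neq0$. Belloni and Freund [4, Theorem 1] showed that if $\mathcal F$ is regular, then $M^TM-gg^T$ has one negative and $n-1$ positive eigenvalues, and its eigenvectors put both $\mathcal F$ and $\mathcal F^*$ in diagonal form. We work in that basis.

**Assumption 1** *The cone is given by numbers $D_1,\dots,D_{n-1}>0>D_n$, so that*
$$\mathcal F=\Big\{y:\sum_{i=1}^nD_iy_i^2\le0,\ y_n\ge0\Big\},\qquad \mathcal F^*=\Big\{z:\sum_{i=1}^nz_i^2/D_i\le0,\ z_n\ge0\Big\}.$$

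Our subject is the following test, whose input consists of $D$, a point $s\in\mathbb R^n$, and a number $\rho\ge0$:
$$\text{is }\ \operatorname{dist}(s,\mathcal F)\le\rho\ ?\tag{1}$$
By duality, the answer is "no" exactly when some unit vector $z\in\mathcal F^*$ satisfies $s^Tz<-\rho$. Thus (1) asks whether a deep cut exists, which is the question behind the deep-separation step of the re-scaled perceptron algorithm [5].

There are several reasons to expect (1) to be solvable in linear time. It is so when $\rho=0$, and when the cone is circular. The method of [4], which builds on Ye [17], finds the distance of a unit vector to within $\sigma$ using $O(n\ln\ln(1/\sigma)+n\ln\ln(1/\tau))$ operations in the eigenbasis, where $\tau$ is the smaller of the widths of $\mathcal F$ and $\mathcal F^*$. This is linear in $n$ for fixed $\sigma$ and $\tau$; see also [16] for diagonal generalized trust region problems. For polyhedral relatives such as the simplex, the analogous search over one multiplier can be completed exactly in $O(n)$ operations [7]. We show that this expectation is false.

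An *algorithm* will mean a finite computation tree, one for each dimension, with real inputs and a yes or no answer at each leaf. Its nodes and their charges are:

- an affine combination of earlier values with arbitrary constant real coefficients, or a fair coin toss (free);
- a product, a quotient, or a three-way branch on the sign of a value (charge 1);
- a real $r$th root, for an integer $r\ge2$ (charge $\log_2r$).

The *cost* is the largest total charge along a path. An algorithm *solves* a problem on a set of inputs if, for each of them, all operations performed are defined and the answer is correct with probability greater than $1/2$. A lower bound on cost remains valid when the free operations are also counted.

Call an instance of (1) a *tie* if $\operatorname{dist}(s,\mathcal F)=\rho$. Call the tie *nontrivial* if $s\notin\mathcal F\cup-\mathcal F^*$; otherwise the distance is simply $0$ or $\|s\|$. Our main result is:

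**Theorem 1** *Under Assumption 1:*

*(i) A deterministic algorithm without roots solves (1) at cost $O(n\ln n)$. It can be implemented in $O(n\ln^2n)$ operations when additions and scalar multiplications are counted.*

*(ii) Let $U$ be an open set of inputs $(D,s,\rho)$ that contains a nontrivial tie. Every algorithm that solves (1) on the inputs in $U$ that are not ties has cost at least $\frac18n\log_2n-O(n)$. The implied constant is absolute.*

**Remark 1 The bound is local.** *Since $U$ may be arbitrarily small, the algorithm may be promised that the eigenvalues are sorted, that the cone is nearly circular, and that both widths are close to $1/\sqrt2$. It may also be told any fixed number of leading digits of the projection. So the factor $\ln n$ is due neither to sorting nor to ill-conditioning.*

The proof also covers the trust region problem, even in its convex diagonal form.

**Corollary 1** *Every algorithm that decides, for all $d_1,\dots,d_n>0$, $f\in\mathbb R^n$ and $\theta\in\mathbb R$, whether*
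$$\min\Big\{\sum_{i=1}^n(d_iy_i^2-2f_iy_i):\|y\|\le1\Big\}\le\theta$$
*has cost at least $\frac18n\log_2n-O(n)$.*

With many small cones in place of one large cone, the same argument gives a quadratic bound. Consider the following system in $(t,y_0,\dots,y_n)$:
$$\|(1,\,t-i)\|\le y_i\quad(i=0,\dots,n),\qquad\sum_{i=0}^nw_iy_i\le c.\tag{2}$$

**Theorem 2** *Every algorithm that decides the feasibility of (2), for all $w_0,\dots,w_n>0$ and $c\in\mathbb R$, has cost at least $n^2/32-O(n)$.*

System (2) is feasible exactly when the convex function $\sum_iw_i\sqrt{1+(t-i)^2}$ of one variable has minimum at most $c$. By symmetry, this minimum is the optimal value of the planar Fermat–Weber problem with weight $w_i/2$ at each of the points $(i,\pm1)$.

We know of no earlier superlinear lower bound for any of these three tests in this model. The method of Ben-Or [6] allows square roots, but it counts connected components. The bounds for polyhedra of Grigoriev, Karpinski and Vorobjov [11], and their randomized counterpart by Grigoriev [10], count faces. Near a nontrivial tie the yes-instances of (1) form one side of a smooth hypersurface, so there are neither components nor faces to count. Bajaj [1] proved that Fermat–Weber points cannot in general be expressed by radicals. That gives no bound on the cost of a comparison, which rational operations can always carry out.

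Our starting point is the familiar observation that an exact test using rational operations must compute a multiple of the polynomial defining the boundary; see Bürgisser [8]. We then use the degree bound of Strassen [14] and the gradient argument of Baur and Strassen [3], as is done for hyperplane arrangements in [10]. What we count are the self-crossings of the boundary after it is continued to complex data.

The main difficulty, and the new part of the argument, is the treatment of roots, which can make a complicated boundary cheap. For example, $\sum_i\sqrt{a_i}\le c$ is decided with $n$ square roots, although the substitution $a_i=x_i^2$ turns its continued boundary into $2^n$ crossing hyperplanes. (Lower bounds for a complex version of that problem are considered in [13].) We show that roots cannot help in this way when the branches at a crossing are permuted by a full symmetric Galois group.

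Section 2 proves Theorem 1(i). Section 3 derives all the lower bounds from one general statement, Proposition 2, which is proved in Section 4.

## 2 An Algorithm for Exactly Solving (1)

For $i<n$ put $d_i:=|D_n|/(|D_n|+D_i)\in(0,1)$, and define
$$\psi(t):=\sum_{i=1}^{n-1}(1-d_i)s_i^2\,\frac{t}{t+d_i}-ts_n^2 .$$
The equation $\psi'(t)=0$ is the secular equation of [4, Section 3.2] after a fractional linear change of variable.

**Proposition 1** *If $s_n>0$, then $\operatorname{dist}(s,\mathcal F)^2=\max_{t\ge0}\psi(t)$. If $s_n=0$, then $\operatorname{dist}(s,\mathcal F)^2=\sum_{i<n}(1-d_i)s_i^2$.*

**Proof:** Scale $D$ so that $D_n=-1$, which gives $D_i=(1-d_i)/d_i$. Suppose $s_n>0$. The function $\psi$ is concave on $[0,\infty)$, with $\psi(0)=0$ and $\psi'(0)=\sum_{i\le n}D_is_i^2$. This settles the case $s\in\mathcal F$.

If $s\notin\mathcal F$, then $\psi'$ has a unique positive zero $t$. Put
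$$y_i:=\frac{(1+t)d_is_i}{t+d_i}\quad(i<n),\qquad y_n:=(1+t)s_n .$$
Then $\sum_iD_iy_i^2=(1+t)^2\psi'(t)=0$, and $y_i-s_i=-\frac t{1+t}D_iy_i$ for all $i\le n$. It follows that $y\in\mathcal F$, $y-s\in\mathcal F^*$ and $y^T(y-s)=0$. Hence $y$ is the projection of $s$, and $\|y-s\|^2=-s^T(y-s)=\psi(t)$.

The second formula follows by letting $s_n$ decrease to $0$. ■

For $s_n<0$ we use Moreau's identity [4, Proposition 4(v)]:
$$\operatorname{dist}(s,\mathcal F)^2+\operatorname{dist}(-s,\mathcal F^*)^2=\|s\|^2.\tag{3}$$

**Proof of Theorem 1(i):** We find the sign of $\operatorname{dist}(s,\mathcal F)^2-\theta$ for any real $\theta$. By (3) and Assumption 1 we may suppose $s_n\ge0$. The cases $s_n=0$, $s\in\mathcal F$ and $\theta\le0$ take $O(n)$ operations.

In the remaining case $\psi$ is strictly concave, $\psi(0)<\theta$, and $\psi(t)\to-\infty$. Therefore the polynomial
$$P(t):=(\psi(t)-\theta)\prod_{i<n}(t+d_i)$$
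has zero, one or two distinct positive roots according as the required sign is negative, zero or positive. It has degree $n$, and $P(0)\ne0$.

Two polynomials of degree $e$ are multiplied at cost $O(e)$ by evaluation and interpolation at fixed nodes. Adding the fractions in $\psi$ along a balanced binary tree therefore produces $P$ at cost $O(n\ln n)$. The Knuth–Schönhage algorithm computes all quotients in the Euclidean algorithm for $(P,P')$ at cost $O(n\ln n)$; see [15] or [9, Chapter 3]. With fast Fourier multiplication, both steps use $O(n\ln^2n)$ operations in all.

From the quotients, the three-term recurrence gives the degree, leading coefficient and value at $0$ of every signed remainder in $O(n)$ operations. Sturm's theorem, which does not require $P$ to be squarefree [2, Chapter 2], then gives the number of distinct positive roots. ■

## 3 Proofs of Lower Bound Results

### 3.1 Comparing a Critical Value with a Threshold

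Each of our tests compares a critical value of a function of one variable with a number $c$. We set this up in general.

Let $T$ be a smooth irreducible complex affine curve, with a regular function $t$ that is a local coordinate at every point. Let $\phi(b,\xi)$ be a regular function on a dense Zariski open subset of $\mathbb C^{N-1}\times T$. All points $(b,\xi)$ below lie in this subset, and primes denote derivatives with respect to $t$. Write $a=(b,c)\in\mathbb C^N$, and put
$$W:=\{(a,\xi):\ \phi(b,\xi)=c,\ \phi'(b,\xi)=0\},$$
$$W_k:=\{(a,\xi_1,\dots,\xi_k):\ \text{the }\xi_i\text{ are distinct and each }(a,\xi_i)\in W\}.$$

Let $\alpha$ consist of $k$ chosen coordinates of $b$, and let $\beta$ consist of the other $N-k$ coordinates of $a$. Call a point of $W_k$ *simple* if its $2k$ defining equations have nonsingular Jacobian with respect to $(\alpha,\xi_1,\dots,\xi_k)$. This Jacobian is block triangular, so a point is simple exactly when
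$$\phi''(b,\xi_i)\ne0\ \text{ for all } i,\qquad \det\Big[\frac{\partial\phi}{\partial\alpha_l}(b,\xi_i)\Big]_{i,l=1}^k\ne0.\tag{4}$$

Finally, let $\mathcal B\subset\mathbb R^{N-1}$ be open, and let $\xi:\mathcal B\to T$ be continuous with $\phi'(b,\xi(b))=0\ne\phi''(b,\xi(b))$. Suppose that the critical value $\mu(b):=\phi(b,\xi(b))$ is real. Denote its graph by $\Gamma\subset\mathbb R^N$.

**Proposition 2** *Let $k\ge5$ and $\delta\geq1$, and suppose that:*

*(a) $W$ is irreducible;*

*(b) $\Sigma$ is an irreducible Zariski open subset of $W_k$ that is invariant under permutations of $\xi_1,\dots,\xi_k$;*

*(c) $\Sigma$ contains $\delta$ simple points with the same $\beta$ and pairwise distinct $\alpha$.*

*Let $U\subset\mathcal B\times\mathbb R$ be an open set that meets $\Gamma$. Then every algorithm that decides whether $\mu(b)>c$ on $U\setminus\Gamma$ has cost at least $(\log_2\delta-k-2)/4$.*

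The points in (c) need not lie in $U$, and they need not describe a convex problem.

### 3.2 One Cone

Take $T=\mathbb C$, $b=(d,w)\in\mathbb C^{2n}$, and
$$\phi(b,t)=t+\sum_{i=1}^n\frac{w_i}{t+d_i}\qquad(t\ne-d_1,\dots,-d_n).$$
Let $\mathcal B$ be the set of positive $(d,w)$ with $\sum_iw_i/d_i^2>1$. For such data $\phi$ has a unique minimizer on $t\ge0$. It is positive and nondegenerate, and we let $\mu(d,w)$ be the minimum value.

**Proposition 3** *If $U\subset\mathcal B\times\mathbb R$ is open and meets $\Gamma$, then deciding whether $\mu(d,w)>c$ on $U\setminus\Gamma$ has cost at least $\frac18n\log_2n-O(n)$.*

**Proof:** We may assume $n\ge10$. Let $k=\lfloor n/2\rfloor$ and $\alpha=(d_1,\dots,d_k)$. We verify the hypotheses of Proposition 2.

(a) The equations of $W$ express $w_1$ and $c$ as regular functions of the other variables. So $W$ is isomorphic to an open subset of an affine space.

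(b) Let $\Sigma$ be the part of $W_k$ on which the $d_i$ are distinct. For such $d$, partial fractions show that $(w,c)\mapsto(\phi-c)\prod_i(t+d_i)$ is an affine bijection onto the monic polynomials of degree $n+1$. The equations of $W_k$ say that this polynomial is $S(t)\prod_{l\le k}(t-\xi_l)^2$, with $S$ monic of degree $n+1-2k$. Thus $\Sigma$ is parametrized by an open subset of the affine space of triples $(d,\xi,S)$. It is irreducible, and it is clearly invariant.

(c) For a small $\varepsilon\neq0$, fix $\beta$ by
$$c=0,\qquad w_1=\dots=w_k=-4\varepsilon,\qquad w_{k+l}=\varepsilon,\quad d_{k+l}=-l\quad(1\le l\le n-k).$$
For $l\le k$ substitute $\xi_l=l+\varepsilon x_l$ and $d_l=-l+\varepsilon y_l$. The equations $\phi(b,\xi_l)=0$ and $\varepsilon\phi'(b,\xi_l)=0$ extend analytically to $\varepsilon=0$, where they decouple:
$$l-\frac4{x_l+y_l}+\frac1{x_l}=0,\qquad\frac4{(x_l+y_l)^2}-\frac1{x_l^2}=0 .$$
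This pair has the solution $x_l=y_l=1/l$, with Jacobian determinant $-l^5$. By the implicit function theorem, $\Sigma$ has a simple point with the given $\beta$ for all small $\varepsilon\ne0$. Since $w_1=\dots=w_k$, permuting the distinct numbers $d_1,\dots,d_k$ gives $\delta=k!$ such points.

Proposition 2 now gives the bound $(\log_2k!-k-2)/4=\frac18n\log_2n-O(n)$. ■

**Proof of Theorem 1(ii):** The distance is continuous, so $U$ contains a nontrivial tie at which every $s_i\neq0$. At this tie $0<\rho<\|s\|$.

By (3), the involution $(D,s,\rho)\mapsto(D^{-1},-s,\sqrt{\|s\|^2-\rho^2})$ preserves nontrivial ties and reverses the sign of $\operatorname{dist}(s,\mathcal F)-\rho$. It costs $O(n)$, so we may assume $s_n>0$.

Freeze $D_n$ and $s_n$ at their values at the tie. With $d_i$ as in Section 2, put
$$w_i:=\frac{d_i(1-d_i)s_i^2}{s_n^2}\quad(i<n),\qquad c:=\sum_{i<n}\frac{w_i}{d_i}-\frac{\rho^2}{s_n^2}.$$
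Then $\psi(t)=s_n^2\big(\sum_iw_i/d_i-\phi(b,t)\big)$, where $\phi$ now has $n-1$ poles. The condition $s\notin\mathcal F$ becomes $\sum_iw_i/d_i^2>1$, and Proposition 1 gives
$$\operatorname{dist}(s,\mathcal F)^2-\rho^2=s_n^2\,\big(c-\mu(d,w)\big).$$
Near the tie, the substitution has the continuous inverse
$$D_i=|D_n|\frac{1-d_i}{d_i},\qquad s_i=\pm s_n\sqrt{\frac{w_i}{d_i(1-d_i)}},\qquad\rho=s_n\sqrt{\sum_{i<n}\frac{w_i}{d_i}-c}\,,$$
with fixed signs. This inverse costs $O(n)$. Composing it with an algorithm for (1) gives an algorithm to which Proposition 3 applies. ■

**Proof of Corollary 1:** For $(d,w)\in\mathcal B$ put $f_i=\sqrt{w_i}$, and let $t>0$ minimize $\phi$. The point $y_i=f_i/(t+d_i)$ has norm one and satisfies the optimality conditions with multiplier $t$. Its objective value is $-\mu(d,w)$. Take $\theta=-c$ and apply Proposition 3. ■

### 3.3 Many Cones

**Proof of Theorem 2:** We may assume $n\ge20$. Take
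$$T=\{(t,y_0,\dots,y_n)\in\mathbb C^{n+2}:\ y_i^2=1+(t-i)^2\ne0\text{ for all }i\}.$$
This is an unramified cover of an open subset of the $t$-line. It is irreducible, because no nonempty product of distinct polynomials $1+(t-i)^2$ is a square in $\mathbb C(t)$.

Let $b=w$ and $\phi=\sum_iw_iy_i$. For $w>0$, let $\xi(w)$ be the minimizer of $\phi$ on the real branch where all $y_i>0$. It is nondegenerate, and (2) is feasible exactly when $\mu(w)\le c$. Put $k=\lfloor n/4\rfloor$ and $\alpha=(w_1,\dots,w_k)$.

(a) The derivatives $y_i'=(t-i)/y_i$ have no common zero. So $W$ is a vector bundle over $T$, and it is irreducible.

(b) Let $\Delta$ be the determinant of order $2k$ with rows $(y_i(\xi_l))_{i=1}^{2k}$ and $(y_i'(\xi_l))_{i=1}^{2k}$, for $l=1,\dots,k$. Let $\Sigma$ be the part of $W_k$ where $\Delta\ne0$. This set is invariant. On it, the equations determine $w_1,\dots,w_{2k}$ from the other variables. Hence $\Sigma$ is isomorphic to an open subset of $T^k\times\mathbb C^{N-2k}$, which is irreducible. The next step shows that it is nonempty.

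(c) Fix an invertible $k\times k$ matrix $E_0$ with entries $\pm1$, for example the all-ones matrix minus $2I$. Let $E_1$ be any $k\times(n-2k)$ matrix with entries $\pm1$, and put $E=[E_0,E_0,E_1]$. Row $l$ of $E$ selects a branch of $T$ near $t=0$:
$$y_0=\sqrt{1+t^2},\qquad y_i=E_{li}\sqrt{1+(t-i)^2}\quad(1\le i\le n).$$
Set $w_0=c=1$ and $w_i=\varepsilon\omega_i/\sqrt{1+i^2}$ for $i\geq1$. For small $\varepsilon$, the function $\phi$ has a nondegenerate critical point $\xi_l$ on branch $l$ with $t=O(\varepsilon)$. Its critical value is analytic in $(\varepsilon,\omega)$ and equals $1+\varepsilon(E\omega)_l+O(\varepsilon^2)$.

Fix $\omega_i=0$ for $k<i\le2k$ and $\omega_i=2^i$ for $i>2k$. The equations $(\phi(w,\xi_l)-1)/\varepsilon=0$ reduce at $\varepsilon=0$ to $E\omega=0$. By the implicit function theorem they have a solution with
$$(\omega_1,\dots,\omega_k)^T=-E_0^{-1}E_1(2^{2k+1},\dots,2^n)^T+O(\varepsilon).$$
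Signed sums of distinct powers of two determine their signs. So for small $\varepsilon\neq0$, different matrices $E_1$ give different $\alpha$, while $\beta$ does not depend on $E_1$.

These points satisfy (4) because $E_0$ is invertible. At $t=0$ we have $y_i'=\theta_iy_i$, where the numbers $\theta_i=-i/(1+i^2)$ are distinct for $i\ge1$. Thus $\Delta$ tends to a nonzero multiple of $(\det E_0)^2\prod_{i=1}^k(\theta_{k+i}-\theta_i)$ as $\varepsilon\to0$, and the points lie in $\Sigma$.

We may therefore take $\delta=2^{k(n-2k)}$, and Proposition 2 gives the bound $n^2/32-O(n)$. ■

**Remark 2 Scope of the bounds.** *The bounds concern exact tests whose cost is bounded over an open set of real inputs. They say nothing about a fixed accuracy or about inputs of bounded bit length. Theorem 1(ii) treats the eigenvalues as inputs, so it does not cover a fixed cone with free preprocessing. When all operations are counted, a factor $\ln n$ separates the two parts of Theorem 1. We claim no matching upper bound for Theorem 2.*

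## 4 Proof of Proposition 2

At a simple point of $\Sigma$, $k$ branches of the continued boundary cross transversally. An exact algorithm must compute a nonzero function that vanishes on $\Gamma$. Because of the roots, this function is multivalued, and it could vanish on different branches for different choices of the roots. We use the action of $S_k$ to find a single choice that detects all $k$ branches. We then show that each of the $\delta$ crossings contributes to the degree of a certain gradient map, and we bound that degree in terms of the cost.

### 4.1 Three Classical Facts

We use Bézout's inequality in the following form [9, Chapter 8]. Over an algebraically closed field, a square polynomial system with degrees at most $e_1,e_2,\dots$ has at most $\prod_ie_i$ solutions at which its Jacobian is nonsingular.

We also use the Jacobian criterion. In characteristic zero, $k$ algebraic functions of $k$ variables are algebraically independent exactly when their Jacobian is nonsingular.

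The third fact is that the fibers of a gradient map are flat; see [12] for the real case.

**Lemma 1** *Let $f$ be holomorphic near $x_0$, and suppose that the kernel $V(x)$ of its Hessian has constant dimension. Then $\nabla f$ and $V$ are constant on $x_0+V(x_0)$ near $x_0$.*

**Proof:** By the constant rank theorem, $\nabla f$ is locally a submersion onto a manifold $S$. Its local fiber through $x_0$ is a connected manifold with tangent spaces $V(x)$. The Hessian is symmetric, so $V(x)$ is the annihilator of its image, which is the tangent space of $S$ at $\nabla f(x)$. Hence $V$ is constant along the fiber, and the fiber is an open piece of $x_0+V(x_0)$. ■

### 4.2 Towers of Radicals

Let $\Bbbk$ be a field isomorphic to $\mathbb C$, let $v=(v_1,\dots,v_k)$ be indeterminates, and let $\Lambda$ be an algebraic closure of $\Bbbk(v)$. A valuation $\nu:\Lambda^\times\to\mathbb Q$ *lies over* a nonzero linear form $u$ if $\nu(f)$ is the multiplicity of $u$ in $f$ for every nonzero $f\in\Bbbk[v]$. Such a valuation exists for every $u$.

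**Lemma 2** *Let $\zeta_1,\dots,\zeta_J\in\Lambda^\times$ and $R_j:=\Bbbk[v,\zeta_1^{\pm1},\dots,\zeta_j^{\pm1}]$. Suppose that $\eta_j:=\zeta_j^{r_j}\in R_{j-1}$ for some integers $r_j\ge1$. Let $u_1,\dots,u_k$ be linearly independent linear forms. Suppose that over each $u_i$ there lies a valuation that is nonzero on some $\eta_j$. Then there are integers $\lambda_1,\dots,\lambda_J$ for which*
$$\gamma_l:=\sum_{j=1}^J\frac{\lambda_j}{\eta_j}\frac{\partial\eta_j}{\partial v_l},\qquad l=1,\dots,k,\tag{5}$$
*are algebraically independent over $\Bbbk$.*

**Proof:** The statement is purely algebraic, so we take $\Bbbk=\mathbb C$. Let $Y_j\subset\mathbb C^k\times(\mathbb C^\times)^j$ be the irreducible variety with coordinate ring $R_j$. It has dimension $k$.

The equation $\zeta^{r_j}=\eta_j$ defines a finite unramified cover of $Y_{j-1}\setminus\{\eta_j=0\}$. By induction this cover is smooth, $Y_j$ is one of its connected components, and $v$ gives local coordinates everywhere on $Y_j$. Let $Z_j$ be the group of $r_j$th roots of unity whose action on the last coordinate preserves $Y_j$. It is transitive on the fibers of $Y_j\to Y_{j-1}\setminus\{\eta_j=0\}$. For $y\in Y_j$ and $x\in\mathbb C^k$, we write $y+x$ for the point obtained by adding $x$ to the $v$-coordinates of $y$.

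Let $B_j$ be the Hessian of $\log\eta_j$ with respect to $v$. Put $V_0:=\Lambda^k$ and
$$V_j:=\{x\in V_{j-1}:\ x^TB_j\tilde x=0\ \text{ for all }\tilde x\in V_{j-1}\}.$$
The space $V_j$ has a basis over the function field of $Y_{j-1}$. Choose dense Zariski open sets $Y_j^\circ\subset Y_j$, each mapping into the previous one, on which $V_0,\dots,V_j$ specialize to subspaces $V_i(y)\subset\mathbb C^k$ that have the same dimensions and obey the same recursion.

*Step 1. If $y\in Y_j^\circ$, then $y+V_j(y)\subset Y_j$, and $V_j$ is constant on this affine space near $y$.*

This is clear for $j=0$. For $j\ge1$, let $\bar y$ be the image of $y$ in $Y_{j-1}$, and put $A:=\bar y+V_{j-1}(\bar y)$. By induction $A\subset Y_{j-1}$, so $\eta_j$ restricts to a polynomial on $A$. Also by induction, $V_{j-1}$ is the direction space of $A$ at all points of $A$ near $\bar y$. At these points the Hessian of $\log\eta_j|_A$ therefore has kernel $V_j$, which has constant dimension.

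By Lemma 1, both $V_j$ and the gradient of $\log\eta_j|_A$ are constant on $\bar y+V_j(y)$ near $\bar y$. There $\eta_j$ is at once a polynomial and the exponential of an affine function. So it is constant on all of $\bar y+V_j(y)$. The connected set $y+V_j(y)$ thus lies in the cover, and hence in $Y_j$.

*Step 2. Let $u$ be a linear form over $\mathbb C$ that is not identically zero on $V_J$, and put $H_j:=\{y\in Y_j:u(v(y))=0\}$. Then each $H_j$ is nonempty and irreducible, and $\eta_j$ is not identically zero on $H_{j-1}$.*

Each $H_j$ is smooth, so its irreducible components are disjoint. The set $H_0$ is a hyperplane. Suppose that $H_{j-1}$ is irreducible. Since $V_j\supset V_J$, there is a vector $x\in V_j$ with $u(x)=1$ whose entries are rational functions on $Y_{j-1}$. By Step 1,
$$y\mapsto y-u(v(y))\,x(y)$$
is a rational map from $Y_j$ to $H_j$. Hence $H_j$ is nonempty, and $\eta_j$ is not identically zero on $H_{j-1}$.

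Now $H_j$ is a finite unramified cover of the irreducible set $H_{j-1}\setminus\{\eta_j=0\}$, so $Z_j$ permutes its components transitively. The displayed map commutes with $Z_j$, because $x$ does not involve $\zeta_j$. Its image is irreducible, because $Y_j$ is. The component containing this image is therefore fixed by $Z_j$, and so it is the only component.

*Step 3. $V_J=0$.*

Otherwise Step 2 applies to some $u=u_i$. Let $\nu$ be the given valuation over $u_i$, and let $j$ be the first index with $\nu(\eta_j)\ne0$. Then $\nu\ge0$ on $R_{j-1}$. The elements of $R_{j-1}$ with positive valuation, together with $0$, form a prime ideal. This ideal contains $\eta_j$ and meets $\mathbb C[v]$ in $(u_i)$. Its zero set is contained in $H_{j-1}$ and has dimension $k-1$, so it equals $H_{j-1}$. Thus $\eta_j$ vanishes on $H_{j-1}$, contrary to Step 2.

*Step 4. Choice of the $\lambda_j$.*

We choose $\lambda_J,\dots,\lambda_1$ in turn so that $C_j:=\sum_{i\ge j}\lambda_iB_i$ is nondegenerate on $V_{j-1}$. By Step 3, this holds for $C_{J+1}=0$. Suppose that $C_{j+1}$ is nondegenerate on $V_j$. The determinant of $\lambda B_j+C_{j+1}$ on $V_{j-1}$ is a polynomial in $\lambda$. In a basis adapted to $V_j$, its leading coefficient is
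$$\det\big(B_j\text{ on }V_{j-1}/V_j\big)\cdot\det\big(C_{j+1}\text{ on }V_j\big)\ne0 .$$
Take for $\lambda_j$ any integer that is not a root. In the end $C_1$ is nonsingular, and $C_1$ is the Jacobian of (5). ■

### 4.3 A Computed Value That Vanishes on $\Gamma$

From now on we assume the hypotheses of Proposition 2, and we fix an algorithm of cost $L$ that decides whether $\mu(b)>c$ on $U\setminus\Gamma$.

**Lemma 3** *After $U$ is replaced by a smaller ball centered on $\Gamma$, there is a path from the root of the tree that all inputs in $U$ follow for suitable coin tosses, such that:*

*(i) all values computed along the path are real analytic on $U$;*

*(ii) one of them vanishes on $\Gamma\cap U$ but not on all of $U$.*

**Proof:** Start with a ball centered on $\Gamma$, and examine the reachable nodes of the tree, parents before children. At a sign test, division or root, let $h$ be the tested value, the divisor or the radicand. Inductively, $h$ is analytic on the current ball $U$. There are three cases.

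If $h\equiv0$, then the test has a fixed outcome, or the root is the zero function. A division by $h$ cannot occur.

If $h$ is nonzero at some point of $\Gamma\cap U$, shrink $U$ to a ball about that point on which $h$ has constant sign. Then the test has a fixed outcome, or the result of the operation is analytic.

In the remaining case $h$ satisfies (ii), and we stop.

If we never stop, then all inputs in the final ball are accepted with the same probability. This is impossible, since the ball contains points on both sides of $\Gamma$. ■

Let $h_1,\dots,h_{J-1}$ be the divisors and the radicands along this path, in order, omitting those that are identically zero. Let $h_J$ be the value in (ii). For a radicand, let $r_j$ be the index of the root and $z_j$ the root computed. For a divisor, and for $j=J$, put $r_j=1$ and $z_j=h_j$. Then
$$z_j^{r_j}=h_j\in\mathbb C[a,z_1^{\pm1},\dots,z_{j-1}^{\pm1}],\qquad h_j\ne0.\tag{6}$$
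The complex-valued real analytic functions on $U$ form an integral domain. Inside its fraction field, $K:=\mathbb C(a,z_1,\dots,z_J)$ is a finite extension of $\mathbb C(a)$.

### 4.4 Expansion at a Crossing

Near a simple point, $\Sigma$ is the graph of a holomorphic function of $\beta$. Since $\Sigma$ is irreducible, its function field $\kappa_1$ is a finite extension of $\kappa:=\mathbb C(\beta)$. Let $p\in\kappa_1^k$ be the vector of coordinate functions $\alpha$ on $\Sigma$. Then
$$[\kappa(p):\kappa]\ge\delta.\tag{7}$$
To see this, take a linear form $\ell$ that separates the $\delta$ values of $\alpha$ in (c). For general nearby $\beta$, the minimal polynomial of $\ell(p)$ over $\kappa$ specializes to a polynomial with at least $\delta$ distinct roots.

The group $S_k$ acts freely on $\Sigma$ and fixes $a$. So $\kappa_1$ is Galois, with group $S_k$, over a subfield $\kappa_0\supset\kappa(p)$. This group permutes the linear forms
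$$u_i(v):=\sum_{l=1}^k\frac{\partial\phi}{\partial\alpha_l}(b,\xi_i)\,v_l\ \in\ \kappa_1[v],\qquad i=1,\dots,k,$$
in the natural way. They are linearly independent by (4).

Let $\Lambda$ be an algebraic closure of $\kappa_1(v)$, and let $\Bbbk$ be the algebraic closure of $\kappa$ in $\Lambda$. The field $\Bbbk$ is algebraically closed, of characteristic zero, and of the cardinality of the continuum. It is therefore isomorphic to $\mathbb C$.

Let $\mathcal P$ be the algebraically closed field of Puiseux series in $\varepsilon$ over $\Lambda$. For nonzero $f\in\mathcal P$, let $\operatorname{in}(f)\in\Lambda^\times$ be the coefficient of the lowest power of $\varepsilon$. This map is multiplicative. We regard $\mathbb C(a)=\kappa(\alpha)$ as a subfield of $\mathcal P$ through the substitution
$$\alpha=p+\varepsilon v.\tag{8}$$
In particular, $\operatorname{in}(q)\in\kappa_0[v]$ for every nonzero polynomial $q\in\mathbb C[a]$.

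**Lemma 4** *If a nonzero $q\in\mathbb C[a]$ vanishes on $\Gamma\cap U$, then $u_1$ divides $\operatorname{in}(q)$.*

**Proof:** By the implicit function theorem, $\xi(b)$ and $\mu(b)$ extend locally to holomorphic functions, whose graph is an open subset of $W$. The function $q(b,\mu(b))$ vanishes on a real open set, and hence on a complex one. By (a), $q$ vanishes on all of $W$.

Now take a general point of $\Sigma$. It is simple, and $\operatorname{in}(q)$ specializes there to the lowest-order form in $v$ of $q(\alpha+v,\beta)$. Continue the critical point $\xi_1$ to nearby data, and let $\mu_1(b)$ be its critical value. Since $q$ vanishes on $W$, it is locally the product of $\mu_1(b)-c$ and a holomorphic function. At $(\alpha+v,\beta)$, the first factor is $u_1(v)+O(\|v\|^2)$. So $u_1$ divides the lowest-order form. This holds at a general point of $\Sigma$, and therefore over $\kappa_1$. ■

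**Lemma 5** *There is an embedding $\iota:K\to\mathcal P$ extending (8) for which $\zeta_j:=\operatorname{in}(\iota z_j)$, $\eta_j:=\operatorname{in}(\iota h_j)$ and $u_1,\dots,u_k$ satisfy the hypotheses of Lemma 2.*

**Proof:** Fix a valuation $\nu$ over $u_1$. We first show that
$$\nu(\operatorname{in}(\iota h_j))\ne0\quad\text{for some extension }\iota\text{ of (8) and some }j.\tag{9}$$
Let $\mathcal O$ be the localization of $\mathbb C[a]$ obtained by inverting all nonzero $q$ for which $u_1$ does not divide $\operatorname{in}(q)$. This ring is integrally closed. A nonzero $f\in\mathcal O$ is a unit exactly when $\nu(\operatorname{in}f)=0$.

Suppose that (9) fails. We claim that every $z_j^{\pm1}$ is integral over $\mathcal O$. If this holds for the indices below $j$, then $h_j$ is integral by (6). Its characteristic polynomial over $\mathbb C(a)$ then has coefficients in $\mathcal O$. The constant term is $\pm\prod_\iota\iota h_j$, which is a unit because (9) fails. So $1/h_j$ is integral, and so are $z_j^{\pm1}$. This proves the claim.

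In particular, $1/h_J$ is integral over $\mathcal O$. Clearing denominators in an integral equation gives $q=h_Jf$, where $f\in\mathbb C[a,h_J]$ and $q$ is a nonzero polynomial for which $u_1$ does not divide $\operatorname{in}(q)$. But $q$ then vanishes on $\Gamma\cap U$, which contradicts Lemma 4. This proves (9), and we fix such an $\iota$.

Next, all coefficients of the series $\iota z_j^{\pm1}$ lie in $\kappa_0[v,\zeta_1^{\pm1},\dots,\zeta_j^{\pm1}]$. Indeed, suppose this holds for the indices below $j$. By (6), the coefficients of $\iota h_j$ lie in the preceding ring. Write $\iota h_j=\eta_j\varepsilon^e(1+f)$, where $f$ has positive order. Then $\iota z_j=\zeta_j\varepsilon^{e/r_j}(1+f)^{1/r_j}$, and the binomial series gives the assertion for $j$. In particular,
$$\zeta_j^{r_j}=\eta_j\in\kappa_0[v,\zeta_1^{\pm1},\dots,\zeta_{j-1}^{\pm1}].\tag{10}$$

It remains to pass from $u_1$ to the other $u_i$ without changing $\iota$. Let $\mathcal G_j$ be the Galois group of $\Lambda$ over $\kappa_0(v,\zeta_1,\dots,\zeta_j)$. Restriction to $\kappa_1$ maps $\mathcal G_0$ onto $S_k$. Since $\kappa_0$ contains all roots of unity, (10) shows that $\mathcal G_j$ is normal in $\mathcal G_{j-1}$ with cyclic quotient. So $\mathcal G_j$ contains the commutator subgroup of $\mathcal G_{j-1}$. For $k\ge5$, the group $A_k$ is its own commutator subgroup. By induction, the image of $\mathcal G_J$ in $S_k$ contains $A_k$.

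Hence, for each $i$, some $\chi\in\mathcal G_J$ sends $u_i$ to $u_1$. This automorphism preserves $\Bbbk$, and it fixes $v$ and every $\eta_j$. Thus $\nu\circ\chi$ lies over $u_i$, and by (9) it is nonzero on some $\eta_j$. ■

### 4.5 The Degree of the Gradient Map

Let $\lambda_1,\dots,\lambda_J$ be the integers provided by Lemmas 2 and 5, and define
$$G_l:=\sum_{j=1}^J\frac{\lambda_j}{h_j}\frac{\partial h_j}{\partial\alpha_l}\ \in K,\qquad l=1,\dots,k.$$
We bound the degree of $K$ over $\kappa(G)=\kappa(G_1,\dots,G_k)$ from both sides.

**Lemma 6** *The $G_l$ are algebraically independent over $\kappa$, and $[K:\kappa(G)]\ge\delta$.*

**Proof:** Under $\iota$, the derivation $\partial/\partial\alpha_l$ becomes $\varepsilon^{-1}\partial/\partial v_l$, applied to coefficients. This is true on $\kappa(\alpha)$, and derivations extend uniquely to algebraic extensions. Therefore
$$\iota G_l=\varepsilon^{-1}\gamma_l+\text{terms of higher order},$$
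where the $\gamma_l$ are those of (5). They are algebraically independent over $\Bbbk$.

By (7), there are polynomials $f_1=1,f_2,\dots,f_\delta\in\kappa[\alpha]$ whose values at $p$ are linearly independent over $\kappa$. Suppose that $\sum_if_i\,q_i(G)=0$, where the $q_i$ are polynomials over $\kappa$ that are not all zero. Let $e$ be their largest total degree, and let $\hat q_i$ be the part of $q_i$ of degree $e$. Applying $\iota$ and taking the coefficient of $\varepsilon^{-e}$ gives
$$\sum_if_i(p)\,\hat q_i(\gamma)=0 .$$
By the independence of the $\gamma_l$, the polynomial $\sum_if_i(p)\hat q_i$ is zero. By the independence of the $f_i(p)$, every $\hat q_i$ is zero. This contradicts the choice of $e$, and both assertions follow. ■

The upper bound is the Baur–Strassen argument [3], written here with Lagrange multipliers.

**Lemma 7** $[K:\kappa(G)]\le2^{k+2}\,16^L$.

**Proof:** Record the nonlinear operations along the path as equations $E_i=0$, each defining a new unknown $y_i$. Let $\ell$ and $\tilde\ell$ stand for affine functions, over $\kappa$, of $\alpha$ and the earlier unknowns.

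- A product contributes $y_i-\ell\tilde\ell=0$.
- A quotient with divisor $\ell$ contributes $y_i\ell-1=0$, followed by a product.
- An $r$th root of a nonzero $\ell$ contributes $y_i^r-\ell=0$ and $y_{i+1}\ell-1=0$.
- At the end we add $y_ih_J-1=0$.

Let $e_i=r$ for an equation $y_i^r-\ell=0$, and $e_i=2$ otherwise. Since $2r\le4^{\log_2r}$, we have $\prod_ie_i\le2\cdot4^L$.

Each $h_j$ is an affine function of $(\alpha,y)$, and each $1/h_j$ is one of the unknowns. So the partial derivatives $\Psi_\alpha$ and $\Psi_y$ of $\Psi:=\sum_j\lambda_j\log h_j$ can be written as linear forms in $y$. Introduce multipliers $\pi_i$, and consider the following square system in $(\alpha,y,\pi)$ over the field $\kappa(G)$:
$$E=0,\qquad\Psi_y+\pi^TE_y=0,\qquad\Psi_\alpha+\pi^TE_\alpha=G.\tag{11}$$
In each of the first two groups, equation $i$ has degree at most $e_i$. The last $k$ equations have degree at most two. The product of these degree bounds is at most $2^k(2\cdot4^L)^2=2^{k+2}16^L$.

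At the actual values $(\alpha,y)$ in $K$, the matrix $E_y$ is triangular with nonzero diagonal. The second group of equations then determines $\pi$, and the third group holds by the chain rule. This gives a solution of (11) whose coordinates generate $K$.

The Jacobian of (11) is nonsingular at this solution. Indeed, the Jacobian of the first two groups with respect to $(y,\pi)$ is block triangular, with diagonal blocks $E_y$ and $E_y^T$. Its Schur complement is the total derivative $\partial G/\partial\alpha$, which is nonsingular by Lemma 6.

The conjugates of this solution over $\kappa(G)$ are $[K:\kappa(G)]$ distinct solutions of (11), each with nonsingular Jacobian. Bézout's inequality completes the proof. ■

**Proof of Proposition 2:** Lemmas 6 and 7 give $\delta\le2^{k+2}16^L$, that is, $L\ge(\log_2\delta-k-2)/4$. ■
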